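# Local approximation of the permutation distribution of graph correlation statistics

Claude

*Autonomous unpublished manuscript*

When both matrices in a matrix correlation statistic are adjacency matrices, the statistic counts the edges common to two graphs on $n$ vertices, one of which has been relabelled at random. In this paper, its individual probabilities are approximated. Let $\mu$ and $\sigma^2$ be its mean and variance, and let $D=1+\Delta_G\Delta_H/n$, where $\Delta_G$ and $\Delta_H$ are the maximal degrees. Suppose that neither graph is close to being complete bipartite or the complement of such a graph, and that $\mu/D^2$ exceeds a constant. Then the error in the normal approximation is $O(D/\sigma+e^{-c\mu/D^2})$, both in total variation and in the local limit theorem. Neither term can be improved in general, except in its constants. For regular graphs satisfying the same structural condition, at any density, the central and local limit theorems are shown to be equivalent, and a spectral criterion for them is given. The proofs combine exchangeable pairs with an oscillatory concentration inequality.

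## 1. Introduction

A familiar way to test whether two kinds of proximity among $n$ individuals are related is to record each as a graph on $[n]:=\{1,\dots,n\}$, and to count the edges that the graphs share. If the graphs $G$ and $H$ have adjacency matrices $a$ and $b$, the count is referred to the distribution of

$$W:=\sum_{i<j}a_{ij}b_{\Pi(i)\Pi(j)},\tag{1.1}$$

where $\Pi$ is a uniform random permutation. Knox's (1964) test for space–time clustering is of this form. So are the graph measures of association of Friedman & Rafsky (1983) and, up to an affine transformation, Rand's (1971) index for comparing clusterings. All are cases of the statistic of Mantel (1967).

We write $e_G\ge1$ for the number of edges of $G$, $p_G:=e_G/\binom n2$ for its density and $\Delta_G$ for its maximal degree, and similarly for $H$. We set

$$\mu:=\mathbb EW=\tbinom n2p_Gp_H,\qquad \sigma^2:=\operatorname{Var}W.$$

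Knox treated $W$ as a Poisson variable. For sparse graphs, this was supported by the moment calculations of David & Barton (1966) and Bender & Canfield (1999), and by the Stein–Chen bounds of Barbour & Eagleson (1983). Bounds of the latter kind contain a contribution from pairs of adjacent common edges. For regular graphs, this is of order $\Delta_G\Delta_H/n$, which confines them to the range $\mu=o(n)$, although $\mu$ can be as large as order $n^2$.

Beyond this range, the theory has been one of normal approximation in weak metrics. A useful test case, proposed by Barbour & Chen (2005), is the following:

$$\begin{gathered}\text{the mean, standard deviation and maximum of the degrees}\\ \text{are of exact order } n^\alpha \text{ in } G \text{ and } n^\beta \text{ in } H.\end{gathered}\tag{1.2}$$

Here, a theorem of Barbour & Eagleson (1986) gives the rate $n^{-\min(\alpha+\beta,1)/2}$ in the bounded Wasserstein metric. In the Kolmogorov metric, the bound of Zhao *et al.* (1997) tends to zero if $\alpha+\beta>7/4$. Barbour & Chen (2005) obtained the rate $n^{(1-\alpha-\beta)/2}$ from a concentration inequality for the linear component of $W$, and observed that neglecting the quadratic component loses precision. Further results for doubly indexed statistics are given by Fang & Röllin (2015) and Liu, Shao & Xu (2026).

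The point probabilities of $W$ are harder to reach. Stein's method gives local approximations if the exchangeable pair moves by unit steps, or if a separate smoothness estimate is available: see Röllin (2007) and Barbour, Röllin & Ross (2019), who treat singly indexed permutation statistics. For $\mu\gg n$, however, a transposition typically changes $W$ by a large amount. Fourier methods have been successful for subgraph counts (Gilmer & Kopparty 2016; Sah & Sawhney 2022). Closest to our problem is the work of Kwan, Sah, Sauermann & Sawhney (2023) on the number of edges in a random induced subgraph of a Ramsey graph. They determined the central point probabilities up to constant factors, and showed that a local limit theorem can fail. We know of no previous local limit theorem for (1.1) with general graphs.

Some arithmetic condition is unavoidable: if $H$ is complete bipartite and all degrees in $G$ are even, then $W$ is always even. We call $G$ *$\eta$-aperiodic* if, for four distinct vertices $i,i',j,j'$ chosen uniformly at random,

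$$\mathbb P[a_{ij}+a_{ij'}+a_{i'j}+a_{i'j'}\text{ is odd}]\ge\eta p_G.\tag{1.3}$$

Up to a constant factor in $\eta$, this says that $\eta e_G$ pairs must be altered to make $G$ or its complement complete bipartite. It holds automatically if $\Delta_G/n$ stays below a constant smaller than $1/2$ and $n$ is large: see Lemma 3.1.

Let $\varphi$ be the $N(\mu,\sigma^2)$ density, and define

$$\epsilon_{\rm tv}:=\sum_{x\in\mathbb Z}|\mathbb P[W=x]-\varphi(x)|,\qquad \epsilon_{\rm loc}:=\sigma\max_{x\in\mathbb Z}|\mathbb P[W=x]-\varphi(x)|,$$

$$D:=1+\Delta_G\Delta_H/n,\qquad \delta:=D/\sigma,\qquad R:=\mu/D^2.$$

In Theorem 3.7, we prove that, for any two $\eta$-aperiodic graphs with $R\ge R_0$,

$$\epsilon_{\rm tv}+\epsilon_{\rm loc}\le C(\delta+e^{-cR}),\tag{1.4}$$

where $c$, $C$ and $R_0$ depend only on $\eta$. Nothing is assumed about the relative sizes of the linear and quadratic components, and no expansion or pseudo-randomness is required. Since $\delta=O(R^{-1/2})$, the bound tends to zero whenever $R\to\infty$. In that case, every integer within a fixed multiple of $\sigma$ from $\mu$ is eventually realized as the overlap of the two graphs. Section 5 shows that both terms in (1.4) are needed.

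Under (1.2), we have $\mu\asymp n^{\alpha+\beta}$ and $\sigma^2\asymp\mu+\mu^2/n$. For $\eta$-aperiodic graphs with $0<\alpha+\beta<2$, it follows that

$$\epsilon_{\rm tv}+\epsilon_{\rm loc}=O\big(n^{-\min(\alpha+\beta,1)/2}\big).\tag{1.5}$$

Thus the rate that Barbour and Eagleson obtained for Lipschitz test functions holds for all bounded test functions, and also locally.

For regular graphs, the linear component vanishes, and we can say more. Corollary 4.1 states that, for all regular graphs of positive degrees $d_G$ and $d_H$,

$$d_{TV}(\mathcal L(W),\operatorname{Po}(\mu))\le C\Big\{\frac1{\sqrt{d_Gd_H}}+\frac{d_G+d_H}n\Big\},\tag{1.6}$$

with $C$ absolute. So Knox's approximation remains valid far beyond $\mu=o(n)$: it is enough that $d_Gd_H\to\infty$ and that both degrees are $o(n)$. Theorem 4.2 covers $\eta$-aperiodic regular graphs of every density. For these, the central limit theorem and the local limit theorem are each equivalent to

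$$\mu\to\infty\quad\text{and}\quad\lambda_G\lambda_H=o(n^2),\tag{1.7}$$

where $\lambda_G$ is the largest modulus of an eigenvalue of $a$ on the vectors orthogonal to the constants.

The argument uses $\lfloor n/2\rfloor$ disjoint random transpositions at once, which makes $W$ conditionally a quadratic polynomial in independent signs. A similar pairing was used for random subsets by Kwan, Sudakov & Tran (2019). At low frequencies, the transpositions give exchangeable pairs, and hence a differential equation for the characteristic function, as in Tikhomirov (1980). At high frequencies, we use Weyl's differencing, as in Götze (1979) and Kwan *et al.* (2023). Differencing alone sees only the quadratic component, whose spread may be far smaller than $\sigma$. The main new step, Lemma 2.3, retains both the cancellation due to the quadratic component and the small probability that the linear component lies in a given interval.

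**Example:** Let $G$ and $H$ join the individuals that share a cluster in two clusterings, with $k_1$ and $k_2$ clusters, where $k_i\to\infty$ and $k_i=o(n)$. Suppose that the cluster sizes are spread evenly between $1$ and $2n/k_i$. Barbour & Chen (2005) obtain a Kolmogorov bound of order $\sqrt{k_1k_2/n}$, whereas (1.4) gives

$$\epsilon_{\rm tv}+\epsilon_{\rm loc}=O\big(n^{-1/2}+n^{-1}\sqrt{k_1k_2}+e^{-ck_1k_2}\big).$$

If instead the clusters in each clustering have equal sizes, then $\epsilon_{\rm tv}$ has exact order $(k_1k_2)^{-1/2}+n^{-1}\sqrt{k_1k_2}$, by Proposition 5.1.

## 2. Quadratic polynomials in random signs

In this section, the $\xi_u$ are finitely many independent uniform signs, $\Lambda\ge1$, and $c,C$ denote positive absolute constants that may change from line to line. Polynomials in the signs are taken to be multilinear. We write $\partial_uf$ for the derivative of $f$ with respect to $\xi_u$, and $I(f):=\sum_u\mathbb E(\partial_uf)^2$.

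The first lemma deals with low frequencies. Its opening step is an induction of the kind used by Barvinok (2016).

**Lemma 2.1:** *There is an absolute constant $c_0\in(0,\frac12]$ with the following property. If $f$ is a real polynomial of degree at most $2$ with $|\partial_uf|\le\Lambda$ everywhere for all $u$, and $P$ has degree at most $4$, then*

$$|\mathbb E\{Pe^{\mathrm itf}\}|\le4\|P\|_2\,e^{-ct^2I(f)},\qquad|t|\le c_0/\Lambda.$$

**Proof:** Let $F=\sum_uF_u\xi_u+\sum_{u<v}F_{uv}\xi_u\xi_v$ have complex coefficients satisfying $|F_u|+\sum_{v\ne u}|F_{uv}|\le\pi/4$ for all $u$. We claim that $\mathbb Ee^F\ne0$ and that $|\mathbb E\xi_ue^F|\le|\mathbb Ee^F|$ for all $u$.

Let $Z(y)$ be the value of $\mathbb Ee^F$ when $\xi_u$ is replaced by $y\in[-1,1]$. By induction on the number of signs, $Z(y)\neq0$ and

$$|Z'(y)/Z(y)|\le|F_u|+\sum_{v\ne u}|F_{uv}|\le\pi/4.$$

The angle between $Z(1)$ and $Z(-1)$ is therefore at most $\pi/2$, and both claims follow.

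We may assume that $\mathbb Ef=0$. The claim shows that $\log\mathbb Ee^{zf}$ is analytic in $|z|<\pi/(4\Lambda)$. The matrix of quadratic coefficients of $f$ has norm at most $\Lambda$. Hence the exponential moment form of the Hanson–Wright inequality (Rudelson & Vershynin 2013), together with Cauchy–Schwarz for the linear terms, gives

$$\log|\mathbb Ee^{zf}|\le\log\mathbb Ee^{(\operatorname{Re}z)f}\le C|z|^2\operatorname{Var}f,\qquad |z|\le c/\Lambda.$$

By the Borel–Carathéodory inequality, the $k$th Taylor coefficient of $\log\mathbb Ee^{zf}$ has modulus at most $C^k\Lambda^{k-2}\operatorname{Var}f$. Thus, for $c_0$ small enough,

$$|\mathbb Ee^{\mathrm itf}|\le\exp\{-\tfrac14t^2\operatorname{Var}f\},\qquad|t|\le2c_0/\Lambda.\tag{2.1}$$

Now obtain $\xi'$ from $\xi$ by resampling the signs in a uniformly random subset $S$. Let $\gamma_A$ be the coefficient of $\prod_{u\in A}\xi_u$ in $e^{\mathrm itf}$. Then

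$$\sum_{|A|\le4}|\gamma_A|^2\le16\sum_A2^{-|A|}|\gamma_A|^2=16\,\mathbb Ee^{\mathrm it\{f(\xi)-f(\xi')\}}.$$

Given $S$, the difference $f(\xi)-f(\xi')$ is quadratic in independent signs. Its derivatives are bounded by $2\Lambda$, and its variance is at least $\sum_{u\in S}\mathbb E(\partial_uf)^2$. By (2.1), the last expectation is at most

$$\prod_u\tfrac12\big(1+e^{-t^2\mathbb E(\partial_uf)^2/4}\big)\le e^{-ct^2I(f)}.$$

The lemma follows by Cauchy–Schwarz. ∎

Let $\nu_h$ be the triangular distribution on $[-h,h]$. Its density is at most $1/h$, and its characteristic function is

$$g_h(y):=\{\sin(hy/2)/(hy/2)\}^2.$$

We have $0\le g_h(y)\le C/(1+h^2y^2)$ for all $y$, and $g_h(y)\ge\frac12$ for $|y|\le2/h$.

Suppose that $|\ell_u|\le\Lambda$ and $\sum_u\ell_u^2\ge s^2$, that $J$ is an interval of length at most $2\Lambda$, and that $P\ge0$ has degree at most $4$. Majorizing the indicator of $J$ by a translate of $2g_{c_0/\Lambda}$ and applying Lemma 2.1, we obtain the concentration inequality

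$$\mathbb E\Big\{P;\ \sum_u\ell_u\xi_u\in J\Big\}\le C\|P\|_2\,\frac{\Lambda}{\Lambda+s}.\tag{2.2}$$

At high frequencies, we compare all quadratic forms with a single product. Let $X$ and $X'$ be independent, each the difference of two independent $\operatorname{Po}(\Lambda/2)$ variables. Then $\mathbb Ee^{2\mathrm izX}=e^{-2\Lambda\sin^2z}$. Define

$$\Omega_\Lambda(t):=\mathbb Ee^{\mathrm itXX'}=\mathbb Ee^{-2\Lambda\sin^2(tX/2)}\in(0,1],\qquad\Omega^*_\Lambda(t):=\max_{|y|\le1/\Lambda}\Omega_\Lambda(t+y).$$

If $z=z_0+\frac t4(\xi_1+\dots+\xi_m)$ with $z_0$ fixed, then the bound $|\cos y|\le e^{-\frac12\sin^2y}$ and Jensen's inequality give

$$\mathbb Ee^{-2\Lambda\sin^2z}=\mathbb Ee^{2\mathrm izX}\le\mathbb E|\cos(tX/2)|^m\le\Omega_\Lambda(t)^{\min\{1,m/(4\Lambda)\}}.\tag{2.3}$$

**Lemma 2.2:** *If $0<\kappa\le1$ and $\operatorname{dist}(t,2\pi\mathbb Z)\ge\kappa/\Lambda$, then $\Omega_\Lambda(t)\le1-c\kappa^2$. Furthermore,*

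$$\int_{-\pi}^\pi\Omega_\Lambda(t)^3\,dt\le C/\Lambda\qquad\text{and}\qquad\int_{-\pi}^\pi\Omega^*_\Lambda(t)^4\,dt\le C/\Lambda.$$

**Proof:** We use the standard estimates

$$\mathbb P[X=x]\ge c\Lambda^{-1/2}\quad(|x|\le4\sqrt\Lambda),\qquad\mathbb P[X=x]\le C\Lambda^{-1/2}(1+|x|/\sqrt\Lambda)^{-5}\quad(x\in\mathbb Z).$$

For the first assertion, take $\kappa/\Lambda\le t\le\pi$ and $B=\lceil\sqrt\Lambda\rceil$. As $(k,l)$ moves from $(1,1)$ to $(B,B)$ by unit steps, the product $kl$ at most doubles at each step. Hence some such pair has $\kappa\le klt\le\pi$. For each $(x,y)\in[B]^2$,

$$kl=(x+k)(y+l)-(x+k)y-x(y+l)+xy,$$

so one of the four corners $(x',y')$ satisfies $|\sin(tx'y'/2)|\ge\kappa/(4\pi)$. At least $B^2/4$ points of $[2B]^2$ thus have this property, and

$$1-\Omega_\Lambda(t)=2\,\mathbb E\sin^2(tXX'/2)\ge c\kappa^2.$$

The first integral equals $2\pi\,\mathbb P[X_1X_1'+X_2X_2'+X_3X_3'=0]$, for independent copies of $X$. For $B\geq1$, we count the integer solutions of $x\cdot y=0$ with $x,y\in[-B,B]^3$. Suppose that $x\neq0$ has greatest common divisor $g$, and that $k:=\|x\|_\infty=|x_1|$, say. Then $(y_2,y_3)$ determines $y_1$, and lies in one of $kg$ residue classes modulo $k$. There are thus at most $9B^2g/k$ choices of $y$. Writing $x=gx'$, we find that the number of solutions is at most

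$$CB^3+9B^2\sum_{g\ge1}\ \sum_{0<\|x'\|_\infty\le B/g}\|x'\|_\infty^{-1}\le CB^4.$$

Summing over the dyadic shells given by $B=2^j\sqrt\Lambda$ bounds the probability by $C\sum_{j\ge0}2^{4j}\Lambda^2\cdot2^{-5j}\Lambda^{-3}\le C/\Lambda$.

Finally, $|\Omega_\Lambda'|\le\mathbb E|XX'|\le\Lambda$. Hence

$$\Omega^*_\Lambda(t)^4\le\int_{t-1/\Lambda}^{t+1/\Lambda}\big\{\tfrac12\Lambda\Omega_\Lambda^4+|(\Omega_\Lambda^4)'|\big\}\le5\Lambda\int_{t-1/\Lambda}^{t+1/\Lambda}\Omega_\Lambda^3,$$

and integration over $t$ gives the last assertion. ∎

We can now prove the oscillatory concentration inequality. Let the signs be indexed by a disjoint union $U\cup V$, and let

$$f=f_1(\xi_U)+f_2(\xi_V)+\tfrac14\sum_{u\in U,\,v\in V}q_{uv}\xi_u\xi_v,\tag{2.4}$$

where $f_1$, $f_2$ and the $q_{uv}$ are real. Given real numbers $\ell_w$, $w\in U\cup V$, with $|\ell_w|\le\Lambda$, set

$$J_U:=\Big\lfloor\Lambda^{-1}\sum_{u\in U}\ell_u\xi_u\Big\rfloor,\qquad J_V:=\Big\lfloor\Lambda^{-1}\sum_{v\in V}\ell_v\xi_v\Big\rfloor.$$

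**Lemma 2.3:** *Let $r\ge2^{12}$ and $s\ge0$. Suppose that there are sets $U'\subset U$, $V'\subset V$ and $\mathcal E\subset U'\times V'$ such that*

1. *for each $u\in U'$, we have $q_{uv}\ne0$ for at most $\Lambda$ indices $v\in V'$;*
2. *$|q_{uv}|=1$ on $\mathcal E$, each $v$ belongs to at most $\Lambda$ pairs in $\mathcal E$, and $|\mathcal E|\ge r\Lambda^2$;*
3. *$\sum_{u\in U'}\ell_u^2\ge s^2$ and $\sum_{v\in V}\ell_v^2\ge s^2$.*

*Then, for all $t\in\mathbb R$ and $j\in\mathbb Z$,*

$$\big|\mathbb E\{e^{\mathrm itf};\ J_U+J_V=j\}\big|\le C\rho\,\Omega_\Lambda(t)^{cr},\qquad\text{where }\rho:=\frac\Lambda{\Lambda+s}.$$

**Proof:** It is enough to show that $E_{kl}:=\mathbb E\{e^{\mathrm itf};J_U=k,J_V=l\}$ satisfies

$$|E_{kl}|^2\le C\rho^2\,\mathbb P[J_U=k]\,\mathbb P[J_V=l]\,\Omega_\Lambda(t)^{cr},\tag{2.5}$$

because $\sum_k\{\mathbb P[J_U=k]\mathbb P[J_V=j-k]\}^{1/2}\le1$.

Put $h=1/(2\Lambda)$. By Cauchy–Schwarz,

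$$|E_{kl}|^2\le2\,\mathbb P[J_V=l]\ \mathbb E\Big\{g_h\Big(\sum_{v\in V}\ell_v\xi_v-l\Lambda\Big)\,\big|\mathbb E(e^{\mathrm itf};J_U=k\mid\xi_V)\big|^2\Big\}.$$

We expand the square using an independent copy $\xi_U'$ of $\xi_U$, with corresponding value $J_U'$. Define

$$\theta_v:=\frac t4\sum_{u\in U}q_{uv}(\xi_u-\xi_u'),\qquad S_A(y):=\sum_{v\in A}\sin^2(\theta_v+y\ell_v)\quad(A\subset V,\ |y|\le h).$$

Writing $g_h$ as an integral and averaging over $\xi_V$ produces the product $\prod_v\cos(\theta_v+y\ell_v)$. Therefore

$$|E_{kl}|^2\le2\,\mathbb P[J_V=l]\ \mathbb E\Big\{\int e^{-S_V(y)/2}\,\nu_h(dy);\ J_U=J_U'=k\Big\}.\tag{2.6}$$

Let $y_A$ be the smallest minimizer of $S_A$ on $[-h,h]$. Since $|(y-y_A)\ell_v|\le1$, and $z^2\le2\sin^2z$ for $|z|\le1$, we have

$$(y-y_A)^2\sum_{v\in A}\ell_v^2\le4\{S_A(y)+S_A(y_A)\}\le8S_A(y).\tag{2.7}$$

Applying this with $A=V$ to one half of the exponent gives

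$$\int e^{-S_V(y)/2}\,\nu_h(dy)\le C\rho\,e^{-\frac14\min S_V}.\tag{2.8}$$

The phases $\theta_v$ are dependent, and we separate them by thinning. Choose $A\subset V'$ by including each element independently with probability $\gamma:=1/(256\Lambda)$. Define the disjoint sets

$$U_0:=\{u\in U':q_{uv}=0\text{ for all }v\in A\},$$

$$U_v:=\{u:(u,v)\in\mathcal E,\ q_{uv'}=0\text{ for all }v'\in A\setminus\{v\}\},\qquad v\in A.$$

Each $u\in U'$ lies outside $U_0$ with probability at most $1/256$. So, by Markov's inequality, $\sum_{u\in U_0}\ell_u^2\ge s^2/2$ except with probability at most $1/128$.

The number of pairs $(u,v)\in\mathcal E$ with $v\in A$ has mean $\gamma|\mathcal E|$ and variance at most $\gamma\Lambda|\mathcal E|$. It is therefore at least $\gamma|\mathcal E|/2$, except with probability at most $1024/r\le1/4$. The number of these pairs with $u\notin U_v$ has mean at most $\gamma|\mathcal E|/256$, and so exceeds $\gamma|\mathcal E|/4$ with probability at most $1/64$. Hence, with probability at least $1/2$,

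$$\sum_{u\in U_0}\ell_u^2\ge s^2/2\qquad\text{and}\qquad\sum_{v\in A}|U_v|\ge2^{-10}r\Lambda.\tag{2.9}$$

Let $\mathbb E_A$ denote expectation over $A$ conditional on (2.9), an event that does not involve the signs. Under this law, each $v$ belongs to $A$ with probability at most $1/(128\Lambda)$. So $\min S_V\ge128\Lambda\,\mathbb E_A\min S_A$, and Jensen's inequality gives

$$e^{-\frac14\min S_V}\le\mathbb E_A\,e^{-32\Lambda\min S_A}.\tag{2.10}$$

Fix $A$ satisfying (2.9). Since $|U_v|\le\Lambda$, it can be split into parts $A_1$ and $A_2$, over each of which $\sum|U_v|\ge2^{-12}r\Lambda$. Label them so that $\sum_{A_2}\ell_v^2\le\sum_{A_1}\ell_v^2$. By (2.7), for every $|y|\le h$,

$$S_{A_2}(y_{A_1})\le2S_{A_2}(y)+2(y-y_{A_1})^2\sum_{v\in A_1}\ell_v^2\le16S_A(y).$$

Consequently,

$$e^{-32\Lambda\min S_A}\le\prod_{v\in A_2}e^{-2\Lambda\sin^2(\theta_v+y_{A_1}\ell_v)}.\tag{2.11}$$

We now integrate the right-hand side of (2.11) over the event $\{J_U=J_U'=k\}$. It does not depend on the signs $\xi_u$, $u\in U_0$. Averaging over these replaces the indicator of $\{J_U=k\}$ by at most $C\rho$, by (2.2).

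Next, fix all signs other than the $\xi_u$ with $u\in\bigcup_{v\in A_2}U_v$. This fixes the $\theta_v$, $v\in A_1$, and hence also $y_{A_1}$. The factors in (2.11) are then independent, and (2.3) bounds the expectation of their product by

$$\prod_{v\in A_2}\Omega_\Lambda(t)^{|U_v|/(4\Lambda)}\le\Omega_\Lambda(t)^{2^{-14}r}.$$

The remaining indicator contributes $\mathbb P[J_U'=k]$. Together with (2.6), (2.8) and (2.10), this proves (2.5). ∎

## 3. Graph correlation statistics

We begin with two ways of verifying (1.3). The empty graph is counted as complete bipartite.

**Lemma 3.1:** *Let $\kappa>0$ and $n\ge4$.*

*(a) If $\Delta_G\le(\frac12-\kappa)n$ and $n\ge2/\kappa$, then $G$ is $(\kappa/2)$-aperiodic.*

*(b) Let $\omega$ be the probability in (1.3), and let $m$ be the least number of pairs that must be altered to make $G$ or its complement complete bipartite. Then $\frac14\binom n2\omega\le m\le3n^2\omega$.*

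**Proof:** (a) Given that $ij$ is an edge, $i'$ is not adjacent to $j$ with probability at least $1/2$. There are then at least $n-2-2\Delta_G\ge\kappa n$ choices of $j'$ adjacent to neither $i$ nor $i'$.

(b) The sum in (1.3) is always even for a complete bipartite graph or its complement, and the lower bound follows from a union bound.

For the upper bound, we work modulo $2$. Fix $i',j'$ for which the conditional probability of an odd sum is at most $\omega$. For the other vertices, put $x_i:=a_{ij'}$ and $z_i:=a_{ij'}+a_{ii'}$. If $z_i\ne z_j$, then $(i,j)$ or $(j,i)$ gives an odd sum. So all but at most $2\omega n$ of the $z_i$ take a common value $z$. Set $x_{i'}:=a_{i'j'}$ and $x_{j'}:=z+a_{i'j'}$. The relation $a_{ij}=x_i+x_j+z+a_{i'j'}$ then holds for every pair of vertices, unless the pair gives an odd sum or contains an exceptional vertex. There are at most $3n^2\omega$ such pairs. ∎

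For the rest of this section, $G$ and $H$ are $\eta$-aperiodic and $R\ge R_0$, where $R_0$ is large enough in terms of $\eta$. Constants may now depend on $\eta$. Since $\mu\le\Delta_G\Delta_H\le nD$, we have $n\ge R$, so $n$ is also large.

Let $x_i$ be the degree of $i$ in $G$ minus the mean degree, and let

$$\tilde a_{ij}:=a_{ij}-p_G-\frac{x_i+x_j}{n-2}\quad(i\ne j),\qquad\tilde a_{ii}:=0.$$

This is the orthogonal projection of $a$ onto the symmetric matrices with zero diagonal and zero row sums. Define $y_k$ and $\tilde b_{kl}$ from $H$ in the same way. Barbour & Eagleson (1986) showed that $W=\mu+L+Q$, where

$$L:=\frac1{n-2}\sum_ix_iy_{\Pi(i)},\qquad Q:=\sum_{i<j}\tilde a_{ij}\tilde b_{\Pi(i)\Pi(j)}$$

are centred and uncorrelated, and

$$\operatorname{Var}L=\frac{\sum_ix_i^2\sum_ky_k^2}{(n-1)(n-2)^2},\qquad\operatorname{Var}Q=\frac2{n(n-3)}\sum_{i<j}\tilde a_{ij}^2\sum_{k<l}\tilde b_{kl}^2.\tag{3.1}$$

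Clearly $\sum_ix_i^2\le2e_G\Delta_G$ and $\sum_{i<j}\tilde a_{ij}^2\le e_G$. The alternating sum $a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'}$ is unchanged if $a$ is replaced by $\tilde a$, so (1.3) gives $\sum_{i<j}\tilde a_{ij}^2\ge\eta e_G/16$. Hence

$$c\mu\le\operatorname{Var}Q\le C\mu,\qquad c\mu\le\sigma^2\le C\mu D,\qquad\delta\le CR^{-1/2}.\tag{3.2}$$

To construct the exchangeable pairs, write $\Pi=\Pi_2\Pi_1^{-1}$, with $\Pi_1$ and $\Pi_2$ independent and uniform. We think of position $i$ as holding the vertex $\Pi_1(i)$ of $G$ and the vertex $\Pi_2(i)$ of $H$. Divide the positions into *blocks* $\{2u-1,2u\}$, $1\le u\le M:=\lfloor n/2\rfloor$, with an extra singleton block if $n$ is odd.

*Switch* $u$ exchanges $\Pi_2(2u-1)$ and $\Pi_2(2u)$. For a function $F$ of $(\Pi_1,\Pi_2)$, let $\nabla_uF$ be $F$ minus its value after this switch; for the singleton block, put $\nabla_uF:=0$. Given $\Pi$, each switch acts as a uniform transposition. The calculation in Lemma 2.1 of Barbour & Chen (2005) therefore gives

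$$\mathbb E(\nabla_uL\mid\Pi)=\frac{2L}{n-1},\qquad\mathbb E(\nabla_uQ\mid\Pi)=\frac{4Q}n,\qquad u\le M.\tag{3.3}$$

Since $\mathbb E(\nabla_uF)^2=2\mathbb E\{F\nabla_uF\}$, it follows that

$$\mathbb E(\nabla_uL)^2=\frac{4\operatorname{Var}L}{n-1}\quad(u\le M),\qquad\sum_u\mathbb E(\nabla_uW)^2\ge2\sigma^2.\tag{3.4}$$

Let $\mathcal F$ be generated by $\Pi_1$ and by the unordered images of the blocks under $\Pi_2$. Given $\mathcal F$, the variables $\xi_u:=\operatorname{sgn}(\Pi_2(2u)-\Pi_2(2u-1))$ are independent uniform signs. In these signs, $W$ and $Q$ are quadratic, and

$$L=\mathbb E(L\mid\mathcal F)+\sum_u\ell_u\xi_u,\qquad|\ell_u|=\tfrac12|\nabla_uL|\le D.$$

Suppose that block $u$ holds the vertices $i,i'$ of $G$ and $k,k'$ of $H$, and that block $v$ holds $j,j'$ and $l,l'$. Then the coefficient of $\xi_u\xi_v$ in $W$ is $q_{uv}/4$, where

$$q_{uv}=\pm(a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'})(b_{kl}-b_{kl'}-b_{k'l}+b_{k'l'}).$$

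Each factor equals $\pm1$ when it is odd, so that

$$\mathbb P[|q_{uv}|=1]\ge\eta^2p_Gp_H.\tag{3.5}$$

We take $U$ and $V$ to be the odd and the even elements of $[M]$. Then, given $\mathcal F$, $W$ has the form (2.4).

For distinct blocks $u$ and $v$, put $\iota_{uv}:=1$ if both $G$ and $H$ have an edge between the vertices held in $u$ and those held in $v$, and $\iota_{uv}:=0$ otherwise. This defines an $\mathcal F$-measurable *interaction graph* on the blocks. Let $N_u^{(k)}$ be the number of its walks of length $k$ starting at $u$, and let $N_u:=N_u^{(1)}$.

Note that $q_{uv}=0$ unless $\iota_{uv}=1$. Also, $\nabla_uW$ is a sum over $v\ne u$ of terms that depend only on the contents of $u$ and $v$ and are bounded by $2\iota_{uv}$. In particular, $|\partial_uW|=\frac12|\nabla_uW|\le N_u$.

**Lemma 3.2:** *Let $\Gamma_u:=(\nabla_uL)^2+(\nabla_uQ)^2$. Then*

$$\sum_u\mathbb EN_u^{(k)}\le C\mu D^{k-1}\quad(1\le k\le4),$$

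$$\sum_u\mathbb E\Gamma_u^2\le CD^2\sigma^2,\qquad\sum_u\mathbb E\{\Gamma_uN_u^{(k)}\}\le CD^k\sigma^2\quad(k=1,2).$$

**Proof:** We have $\mathbb E\iota_{uv}\le16p_Gp_H\le C\mu/n^2$. Given the contents of at most four blocks, including $u$ but not $v$, the probability that $\iota_{uv}=1$ is at most $C\Delta_G\Delta_H/n^2\le CD/n$.

Reveal the blocks of a walk in the order in which they are first visited. A step to a new block contributes a factor of at most $CD$ to the expected count. A step to a block already visited has a bounded number of choices. This proves the first bound. It also shows that $N_u^{(k)}$ has conditional mean at most $CD^k$, given the contents of $u$.

These contents determine $\nabla_uL$, and $|\nabla_uL|\le2D$. So the contributions of $L$ to the other two bounds follow from (3.4).

Given that block $u$ holds $i,i'$ and $k,k'$, in that order,

$$\nabla_uQ=\sum_{j\ne i,i'}\alpha_j\beta_{\Pi(j)},\qquad\alpha_j:=\tilde a_{ij}-\tilde a_{i'j},\quad\beta_l:=\tilde b_{kl}-\tilde b_{k'l}.$$

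The sequence $\alpha_j$ is the centred version of $a_{ij}-a_{i'j}$. Hence $|\alpha_j|\le2$, and $A:=\sum_j\alpha_j^2$ satisfies $A\le2\Delta_G$ and $\mathbb EA\le2np_G$. The analogous bounds hold for $B:=\sum_l\beta_l^2$, which is independent of $A$.

Expand the conditional fourth moment according to the coincidences among the four indices. The term with all indices equal is at most $CAB/n$. In every other term, centring reduces the sum over distinct indices to a bounded combination of $\sum_j\alpha_j^4\le A^2$ and $A^2$, and likewise for $\beta$. Such a term is at most $C(AB/n)^2\le CD\,AB/n$. Therefore

$$\sum_u\mathbb E(\nabla_uQ)^4\le CD\mu.$$

The contributions of $Q$ now follow from $\mu\le C\sigma^2$, the inequality

$$(\nabla_uQ)^2N_u^{(k)}\le D^{k-1}(\nabla_uQ)^4+D^{1-k}(N_u^{(k)})^2,$$

and the identity $\sum_u(N_u^{(k)})^2=\sum_uN_u^{(2k)}$. ∎

Variances are bounded by a second differencing, in the spirit of Chatterjee (2009). The spectral gap for random transpositions (Diaconis & Shahshahani 1981), applied to each of $\Pi_1$ and $\Pi_2$, gives

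$$\operatorname{Var}F\le\frac1{2n}\sum_*\mathbb E(F-F^*)^2=\frac1n\sum_*\mathbb E(F-F^*)_+^2=\frac1n\sum_*\mathbb E(F^*-F)_+^2.\tag{3.6}$$

Here $*$ runs over the exchanges of two entries of $\Pi_1$ or of two entries of $\Pi_2$, and a star marks a value after the exchange. We write $w,w'$ for the blocks containing the two entries.

**Lemma 3.3:** *Let the functions $F_u$ satisfy $F_u^2\le C\Gamma_u$ and, for every exchange and every $u\notin\{w,w'\}$,*

$$|F_u-F_u^*|\le C(\iota_{uw}+\iota_{uw'}+\iota^*_{uw}+\iota^*_{uw'}).\tag{3.7}$$

*Then $\operatorname{Var}\sum_uF_u^2\le CD^2\sigma^2$.*

**Proof:** Put $\Xi_w:=F_w^2+\sum_{u\neq w}\iota_{uw}(1+|F_u|)$. For $u\notin\{w,w'\}$, the values $F_u$ and $F_u^*$ differ by a bounded amount. So an exchange alters $\sum_uF_u^2$ by at most $C(\Xi_w+\Xi_{w'}+\Xi_w^*+\Xi_{w'}^*)$. Starred and unstarred variables have the same law. Hence (3.6) and Cauchy–Schwarz give

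$$\operatorname{Var}\sum_uF_u^2\le C\sum_w\mathbb E\Xi_w^2\le C\sum_w\mathbb E\Gamma_w^2+C\sum_u\mathbb E\{(1+\Gamma_u)N_u^{(2)}\},$$

and Lemma 3.2 completes the proof. ∎

Condition (3.7) holds for $\nabla_uL$, $\nabla_uW$ and $N_u$, and hence for Lipschitz functions of them.

Now let $\Lambda:=KD$, and call a switch *tame* if $N_u\le\Lambda$. Let $\mathcal G$ be generated by $\mathcal F$ and the signs of the switches that are not tame. Define

$$I:=\sum_{u\text{ tame}}\mathbb E\{(\partial_uW)^2\mid\mathcal G\},\qquad s^2:=\min\Big\{\sum_{u\in U\text{ tame}}\ell_u^2,\ \sum_{v\in V\text{ tame}}\ell_v^2\Big\}.$$

Finally, let

$$Z:=\max_S\#\{(u,v)\in(S\cap U)\times(S\cap V):|q_{uv}|=1\},$$

where $S$ runs over the subsets of $[M]$ on which the interaction graph induces a subgraph of maximal degree at most $\Lambda$.

**Lemma 3.4:** *The constant $K=K(\eta)\ge3$ can be chosen so that*

*(a) $\mathbb P[I<\sigma^2/8]\le C\delta^2$;*

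*(b) $\rho:=\Lambda/(\Lambda+s)$ satisfies $\mathbb E\rho^2\le CR\delta^2$;*

*(c) $\mathbb P[Z<c\mu]\le CD^2/\mu^2$.*

**Proof:** (a) Take $F_u:=\min\{|\nabla_uW|,(\Lambda-N_u)_+\}$. This vanishes unless $u$ is tame, and equals $|\nabla_uW|$ if $N_u\le\Lambda/3$. By Lemma 3.2,

$$\sum_u\mathbb E\{\Gamma_u;N_u>\Lambda/3\}\le C\sigma^2/K,\tag{3.8}$$

with $C$ independent of $K$. So, by (3.4), $\Psi:=\sum_uF_u^2$ has mean at least $\sigma^2$ if $K$ is large. Since $I\ge\frac14\mathbb E(\Psi\mid\mathcal G)$, the claim follows from Lemma 3.3 and Chebyshev's inequality.

(b) If $\operatorname{Var}L<\sigma^2/2$, then $R\delta^2=\mu/\sigma^2\ge c$, and there is nothing to prove. Otherwise, take $F_u:=\min\{|\nabla_uL|,(\Lambda-N_u)_+\}$ for $u\in U$, and $F_u:=0$ elsewhere. By (3.4) and (3.8), $\sum_uF_u^2$ has mean at least $c\sigma^2$ if $K$ is large. Lemma 3.3, with the same argument for $V$, gives $\mathbb P[s<c\sigma]\le C\delta^2$. Hence $\mathbb E\rho^2\le C\delta^2$.

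(c) Taking $S$ to be the set of tame switches and using (3.5), we have, for $K$ large,

$$C\mu\ge\mathbb EZ\ge|U||V|\eta^2p_Gp_H-\Lambda^{-1}\sum_u\mathbb EN_u^2\ge c\mu.$$

For an optimal $S$, let $z_w\le\Lambda$ be the number of counted pairs that contain $w$, so that $\sum_wz_w=2Z$. Deleting $w$ and $w'$ from $S$ shows that $Z-Z^*\le z_w+z_{w'}\le2\Lambda$. Thus

$$n^{-1}\sum_*(Z-Z^*)_+^2\le CDZ,$$

and (3.6) gives $\operatorname{Var}Z\le CD\mu$.

Now put $F:=(\mathbb EZ-Z)_+^2$. If $F^*>F$, then $Z\le\mathbb EZ+2\Lambda\le C\mu$ and

$$F^*-F\le2(F^{1/2}+2\Lambda)(Z-Z^*)_+.$$

A second use of (3.6) gives $\operatorname{Var}F\le CD\mu(\mathbb EF+D^2)\le C(D\mu)^2$. So $\mathbb E(\mathbb EZ-Z)_+^4\le C(D\mu)^2$, and Markov's inequality proves (c). ∎

We fix this value of $K$, and put $h:=c_0/(3\Lambda)$. The next two lemmas treat the low and the high frequencies. Write

$$\psi(\tau):=\mathbb Ee^{\mathrm i\tau(W-\mu)/\sigma},\qquad\zeta(\tau):=\psi(\tau)-e^{-\tau^2/2}.$$

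**Lemma 3.5:** *For $|\tau|\le3h\sigma$, we have $|\zeta(\tau)|\le C(e^{-c\tau^2}+\delta^2)$, and also*

$$|\zeta(\tau)|+|\zeta'(\tau)|\le C\delta e^{-c\tau^2}+C\delta^2(1+|\tau|^3).$$

**Proof:** Given $\mathcal G$, Lemma 2.1 applies to $W$ as a polynomial in the tame signs. With $P=1$ and Lemma 3.4(a), it gives the first bound.

For the second, define

$$Y:=M^{-1}\{\tfrac12(n-1)L+\tfrac14nQ\},\qquad T:=\tfrac12\sum_u\nabla_uY\,\nabla_uW.$$

By (3.3), $\sum_u\mathbb E(\nabla_uY\mid\Pi)=\bar W:=W-\mu$. For smooth $F$, exchangeability, the trapezoidal rule and Lemma 3.2 then yield

$$\mathbb E\{\bar WF(\bar W)\}=\tfrac12\sum_u\mathbb E\{\nabla_uY\,\nabla_uF(\bar W)\}=\mathbb E\{TF'(\bar W)\}+O(\|F'''\|_\infty D^2\sigma^2).\tag{3.9}$$

In particular, $\mathbb ET=\sigma^2$. Lemma 3.3, applied to $F_u=\nabla_u(Y\pm W)$, gives $\operatorname{Var}T\le C\delta^2\sigma^4$ by polarization. Taking $F(w)=e^{\mathrm i\tau w/\sigma}$ in (3.9), we obtain

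$$\zeta'(\tau)+\tau\zeta(\tau)=-\tau\,\mathbb E\{(\sigma^{-2}T-1)e^{\mathrm i\tau\bar W/\sigma}\}+O(\delta^2|\tau|^3).\tag{3.10}$$

Given $\mathcal G$, the variable $T=2\sum_u\partial_uY\,\partial_uW$ has degree at most $2$. By Lemma 2.1, Cauchy–Schwarz and Lemma 3.4(a), the expectation in (3.10) has modulus at most $C\delta(e^{-c\tau^2}+\delta)$. We may take $c\le1/4$. Multiplying (3.10) by $e^{\tau^2/2}$ and integrating from $\zeta(0)=0$ gives

$$|\zeta(\tau)|\le C\delta e^{-c\tau^2}+C\delta^2(1+\tau^2).$$

The bound on $\zeta'$ now follows from (3.10). ∎

**Lemma 3.6:** *Uniformly in $x\in\mathbb Z$,*

$$\int_{2h\le|t|\le\pi}\big|\mathbb E\{g_h(W-x)e^{\mathrm itW}\}\big|\,dt\le\frac C\sigma\Big(e^{-cR}+\frac\delta R\Big).$$

**Proof:** By Lemma 3.4(c) and (3.2), the event $\{Z<c\mu\}$ contributes at most $CD^2/\mu^2\le C\delta/(R\sigma)$. We work on its complement, conditionally on $\mathcal F$.

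Let $S$ attain the maximum in the definition of $Z$, and let $\mathcal E$ be the set of pairs counted. Take $V':=S\cap V$, and let $U'$ consist of $S\cap U$ and the tame elements of $U$. Then Lemma 2.3 applies to $W$, with $r=cR$. Put

$$H_j(t):=\mathbb E\{g_h(W-x)e^{\mathrm itW};\ J_U+J_V=j\mid\mathcal F\}.$$

We bound $H_j$ in two ways. First, for $2h\le|t|\le\pi$ and $|y|\le h$, the point $t+y$ is at distance at least $h$ from $2\pi\mathbb Z$. Writing $g_h$ as an integral and using Lemmas 2.3 and 2.2, we find, for $R_0$ large and some $c'>0$, that

$$|H_j(t)|\le C\rho\int\Omega_\Lambda(t+y)^{cR}\,\nu_h(dy)\le C\rho\,\omega(t)^2,\qquad\omega(t):=e^{-c'R}\,\Omega_\Lambda^*(t)^4.\tag{3.11}$$

Second, let $j_0:=\{x-\mu-\mathbb E(L\mid\mathcal F)\}/\Lambda$. On the event $\{J_U+J_V=j\}$, we have $|W-x-Q-\Lambda(j-j_0)|\le2\Lambda$, and so

$$g_h(W-x)\le\frac C{1+(W-x)^2/D^2}\le\frac{C(1+Q^2/D^2)}{1+(j-j_0)^2}.$$

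Set $\Theta^2:=1+\mathbb E(Q^2\mid\mathcal F)/D^2$. Bonami's inequality states that $\|Q\|_4\le3\|Q\|_2$ for a quadratic polynomial in signs (O'Donnell 2014, Chapter 9). With (2.2), it gives

$$|H_j(t)|\le\frac{C\rho\,\Theta^2}{1+(j-j_0)^2}.\tag{3.12}$$

Use (3.11) for $|j-j_0|\le\Theta/\omega(t)$, and (3.12) otherwise. This gives $\sum_j|H_j(t)|\le C\rho\,\Theta\,\omega(t)$. By Lemma 2.2, the integral of this bound is at most $C\rho\,\Theta\,e^{-c'R}/D$.

Finally, $\mathbb E\Theta^2\le CR$ by (3.2), so Lemma 3.4(b) gives $\mathbb E\{\rho\Theta\}\le CR\delta$. The total contribution is thus at most $CRe^{-c'R}/\sigma$. ∎

These estimates combine to give the main theorem.

**Theorem 3.7:** *For each $\eta>0$, there are positive constants $c$, $C$ and $R_0$ with the following property. If $G$ and $H$ are $\eta$-aperiodic graphs on $[n]$, $D=1+\Delta_G\Delta_H/n$ and $\mu/D^2\ge R_0$, then*

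$$\sum_{x\in\mathbb Z}|\mathbb P[W=x]-\varphi(x)|+\sigma\max_{x\in\mathbb Z}|\mathbb P[W=x]-\varphi(x)|\le C\Big(\frac D\sigma+e^{-c\mu/D^2}\Big).$$

**Proof:** For integer $y$, we have

$$\mathbf 1\{y=0\}=\frac{g_h(y)}{2\pi}\int_{-\pi}^\pi e^{\mathrm ity}\,dt.$$

Put $y=W-x$, take expectations, and split the integral at $|t|=2h$. The outer part is bounded by Lemma 3.6. The inner part equals $(2\pi)^{-1}\int\chi(t)\,\mathbb Ee^{\mathrm it(W-x)}\,dt$, where $\chi:=\mathbf 1_{[-2h,2h]}*\nu_h$. This function lies between $0$ and $1$, equals $1$ on $[-h,h]$, and vanishes outside $[-3h,3h]$.

Write $z:=(x-\mu)/\sigma$. Since $(h\sigma)^2\ge cR$, we obtain

$$\mathbb P[W=x]-\varphi(x)=\frac1{2\pi\sigma}\int\chi(\tau/\sigma)\zeta(\tau)e^{-\mathrm i\tau z}\,d\tau+O\Big(\frac{e^{-cR}+\delta/R}\sigma\Big).\tag{3.13}$$

Let $\chi_1(\tau)$ equal $1$ for $|\tau|\le\delta^{-1/4}$, vanish for $|\tau|\ge2\delta^{-1/4}$, and be linear in between. For $R_0$ large, $2\delta^{-1/4}\le h\sigma$. Put $\zeta_1:=\chi_1\zeta$ and $\zeta_2:=\{\chi(\cdot/\sigma)-\chi_1\}\zeta$. We apply the second bound of Lemma 3.5 to $\zeta_1$ and the first to $\zeta_2$, noting that $3h\sigma\le1/\delta$. With norms taken with respect to Lebesgue measure, this gives

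$$\|\zeta_1\|_1+\|\zeta_1\|_2+\|\zeta_1'\|_2+\|\zeta_2\|_1\le C\delta,\qquad\|\zeta_2\|_2\le C\delta^{3/2}.$$

The two $L^1$ bounds and (3.13) prove the local estimate.

Let $E_1(x)$ and $E_2(x)$ be the contributions of $\zeta_1$ and $\zeta_2$ to (3.13). Both $\zeta_1$ and $\zeta_2$ are supported in $[-\pi\sigma,\pi\sigma]$, so Parseval's identity gives

$$\sum_x(1+z^2)|E_1(x)|^2\le C\delta^2/\sigma,\qquad\sum_x|E_2(x)|^2\le C\delta^3/\sigma.$$

By Cauchy–Schwarz and (3.2), it follows that

$$\sum_{x:|z|\le\sqrt R}|\mathbb P[W=x]-\varphi(x)|\le C\{\delta+R^{1/4}\delta^{3/2}+\sqrt R\,(e^{-cR}+\delta/R)\}\le C(\delta+e^{-cR/2}).$$

The sum of $\varphi(x)$ over $|z|>\sqrt R$ is $O(e^{-cR})$, and $\sum_x\varphi(x)=1+O(1/\sigma)$. By subtraction, $\mathbb P[|W-\mu|>\sigma\sqrt R]$ is also $O(\delta+e^{-cR/2})$. This bounds the rest of the sum. ∎

## 4. Regular graphs

Suppose now that $G$ and $H$ are regular, with degrees $d_G,d_H\ge1$. Then $L=0$, and (3.1) gives

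$$\mu=\frac{n\,d_Gd_H}{2(n-1)},\qquad\sigma^2=\frac{n-1}{n-3}(1-p_G)(1-p_H)\mu.\tag{4.1}$$

**Corollary 4.1:** *The bound (1.6) holds for all regular graphs of positive degrees, with an absolute constant $C$.*

**Proof:** Let $\epsilon$ be the expression in braces in (1.6), which we may assume to be small. Then both degrees are at most $n/4$, so both graphs are $\frac18$-aperiodic, and $R^{-1/2}\le2\epsilon$. Theorem 3.7 gives $\epsilon_{\rm tv}\le C\epsilon$.

By (4.1), $|\sigma^2/\mu-1|\le C\epsilon$. So replacing $\varphi$ by the $N(\mu,\mu)$ density changes it by $O(\epsilon)$ in $\ell^1(\mathbb Z)$. The latter density is within $O(\mu^{-1/2})$ of the $\operatorname{Po}(\mu)$ probabilities in $\ell^1(\mathbb Z)$. ∎

When both graphs are dense, $R$ is bounded, and Theorem 3.7 does not give convergence. To treat this case, we use the classical expansion of the moments of $Q$.

Let $\mathsf F$ run over the loopless multigraphs obtained by partitioning the ends of $k$ labelled, oriented edges into vertices, and let $v(\mathsf F)$ be the number of vertices. Let $[\mathsf F]_a$ be the sum, over injections of the vertices into $[n]$, of the product of the entries of $\tilde a$ along the edges. Then

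$$\mathbb E(2Q)^k=\sum_{\mathsf F}\frac{[\mathsf F]_a[\mathsf F]_b}{n(n-1)\cdots(n-v(\mathsf F)+1)}.\tag{4.2}$$

If $\mathsf F$ has a leaf, then the vanishing of the row sums of $\tilde a$ gives

$$[\mathsf F]_a=-\sum_{\mathsf F'}[\mathsf F']_a,\tag{4.3}$$

where $\mathsf F'$ runs over the multigraphs obtained by merging that leaf with a vertex other than its neighbour.

**Theorem 4.2:** *Fix $\eta>0$, and consider a sequence of pairs of regular, $\eta$-aperiodic graphs of positive degrees, with $n\to\infty$. The following are equivalent:*

*(a) $(W-\mu)/\sigma$ converges in distribution to $N(0,1)$;*

*(b) $\epsilon_{\rm tv}+\epsilon_{\rm loc}\to0$;*

*(c) $\mu\to\infty$ and $\lambda_G\lambda_H=o(n^2)$.*

**Proof:** By passing to subsequences, it is enough to consider three cases.

If $\mu$ is bounded, then $\sigma\asymp1$ by (3.2). So $W$ has an atom of mass bounded away from zero, and $\varphi(-1)$ is bounded away from zero. All three statements fail.

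If $\mu\to\infty$ and $\mu=o(n^2)$, then $R\to\infty$ and $\lambda_G\lambda_H\le2\mu$. All three statements hold, by Theorem 3.7.

Suppose finally that $\mu\asymp n^2$, so that $\sigma\asymp n$. Both densities are bounded away from $0$. They are also bounded away from $1$, since (1.3) implies that $\eta p_G\le4(1-p_G)$. Clearly (b) implies (a).

We first show that (a) and (c) are equivalent. A merger in (4.3) removes one vertex and at most two leaves. Hence a multigraph with $v$ vertices and $l$ leaves has $[\mathsf F]_a=O(n^{v-l/2})$, and contributes $O(n^{v-l})$ to (4.2). This is $O(n^{k-1})$ unless $\mathsf F$ is a union of disjoint cycles. Therefore

$$\mathbb E(2Q/n)^k=\sum_{\mathsf F\text{ a union of cycles}}\ \prod_{\text{cycles }\mathsf C\text{ of }\mathsf F}\gamma_{|\mathsf C|}+O(1/n),\qquad\gamma_j:=n^{-2j}\operatorname{tr}\tilde a^j\operatorname{tr}\tilde b^j.$$

All these moments are bounded. The second is $2\gamma_2+o(1)$, and the fourth is $12\gamma_2^2+48\gamma_4+o(1)$. So (a) forces $\gamma_4\to0$. Since $\gamma_4\ge(\|\tilde a\|\|\tilde b\|/n^2)^4$ and $\|\tilde a\|=\lambda_G+O(1)$, this gives (c). Conversely, under (c),

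$$|\gamma_j|\le(\|\tilde a\|\|\tilde b\|/n^2)^{j-2}\gamma_2\to0,\qquad j\ge3,$$

and (a) follows by the method of moments.

It remains to deduce (b) from (a) and (c). By symmetry, and along a further subsequence, we may assume that $\lambda_G=o(n)$ and $p_G\to p\in(0,1)$. Then $G$ is quasi-random: the graph induced on a fixed number of random vertices converges in law to the Bernoulli graph with edge probability $p$ (Chung, Graham & Wilson 1989).

Fix an integer $r\geq 1$. In the notation of Section 3, let $Z_r$ count the tuples $(u_1,\dots,u_r,v_1,\dots,v_r)\in U^r\times V^r$ for which

$$|q_{u_iv_j}|=\mathbf 1\{i=j\},\qquad1\le i,j\le r.$$

A tuple of distinct blocks is counted if two independent events occur. The first is that $G$ has exactly one edge between $u_i$ and $v_i$, and none between $u_i$ and $v_j$ for $j\ne i$. Its probability is bounded below, by quasi-randomness. The second is that $H$ has an odd number of edges between $u_i$ and $v_i$ for each $i$. Its probability is at least $(\eta p_H)^r-O(1/n)$.

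Thus $\mathbb EZ_r\ge3\kappa n^{2r}$ for some $\kappa=\kappa_r>0$. An exchange alters $Z_r$ by $O(n^{2r-1})$. By the bounded differences inequality for permutations (Maurey 1979), applied to $\Pi_1$ and $\Pi_2$ in turn, we have $Z_r\ge2\kappa n^{2r}$ except with exponentially small probability.

For $(v_1,\dots,v_r)\in V^r$, define the disjoint sets

$$U_j:=\{u\in U:|q_{uv_j}|=1,\ q_{uv_i}=0\text{ for }i\ne j\}.$$

Then $Z_r$ is the sum of $\prod_j|U_j|$ over all such tuples. If $Z_r\ge2\kappa n^{2r}$, at least $\kappa n^r$ tuples have $\min_j|U_j|\ge\kappa n$. A uniformly chosen one of them, $A$ say, contains any given $v$ with probability at most $r/(\kappa n)$.

Put $\Lambda_r:=\kappa n/(4r)$, and let $\theta_v$ be as in the proof of Lemma 2.3. Conditionally on $\mathcal F$, Cauchy–Schwarz, Jensen's inequality and (2.3) give

$$|\mathbb E(e^{\mathrm itW}\mid\mathcal F)|^2\le\mathbb E\big(e^{-\frac12\sum_{v\in V}\sin^2\theta_v}\mid\mathcal F\big)\le\mathbb E_A\mathbb E\Big(\prod_{v\in A}e^{-2\Lambda_r\sin^2\theta_v}\Bigm|\mathcal F\Big)\le\Omega_{\Lambda_r}(t)^r.$$

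Taking the geometric mean of this bound and its case $r=12$, we obtain

$$|\mathbb Ee^{\mathrm itW}|\le\Omega_{\Lambda_{12}}(t)^3\,\Omega_{\Lambda_r}(t)^{r/4}+o(1/n),$$

uniformly in $t$. By Lemma 2.2,

$$\limsup_{n\to\infty}\ \sigma\int_{1/\Lambda_r\le|t|\le\pi}|\mathbb Ee^{\mathrm itW}|\,dt\le C(1-c)^{r/4},$$

where $c$ and $C$ do not depend on $r$.

For fixed $r$, the ratio $\sigma/\Lambda_r$ is bounded, and (a) gives $\psi(\tau)\to e^{-\tau^2/2}$ uniformly on bounded sets. Since $r$ is arbitrary, it follows that $\int_{|\tau|\le\pi\sigma}|\zeta(\tau)|\,d\tau\to0$. Fourier inversion gives $\epsilon_{\rm loc}\to0$. Summing over $|x-\mu|\le B\sigma$, using Chebyshev's inequality outside this range, and letting $B\to\infty$ gives $\epsilon_{\rm tv}\to0$. ∎

## 5. Lower bounds

Both terms in (1.4) are already needed for the comparison of two clusterings.

**Proposition 5.1:** *Let each of $G$ and $H$ be a disjoint union of cliques of equal size, with degrees $d_G,d_H\to\infty$ that are both $o(n)$. Then*

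$$\epsilon_{\rm tv}\asymp\delta\asymp(d_Gd_H)^{-1/2}+n^{-1}(d_Gd_H)^{1/2}.$$

**Proof:** Here $\sigma^2\sim\mu$ and $\delta\sim R^{-1/2}\to0$, so Theorem 3.7 gives the upper bound.

For the lower bound, we compute the third moment. The only loopless multigraphs with three edges and no leaf are the triple edge and the triangle. Their sums are

$$S_a:=\sum_{i\ne j}\tilde a_{ij}^3\sim nd_G,\qquad T_a:=\operatorname{tr}\tilde a^3\sim nd_G^2.$$

By (4.3), every other sum is a bounded combination of these. On three vertices, the only multigraph other than the triangle is a double edge with a pendant edge, and its sum is $-S_a$. So (4.2) gives

$$\mathbb EQ^3\sim\frac{S_aS_b}{2n^2}+\frac{T_aT_b}{n^3}\asymp\mu D.$$

Hence $\kappa_3:=\sigma^{-3}\mathbb E\bar W^3\asymp\delta$.

Taking $F(w)=w^2$ in (3.9) gives $\mathbb E\bar W^3=2\mathbb E\{T\bar W\}$. Taking $F(w)=w^3$ and using Cauchy–Schwarz gives $\mathbb E\bar W^4\le C\sigma^4$. Since $\operatorname{Var}T\le C\delta^2\sigma^4$, the expectation in (3.10) equals $\frac12\mathrm i\tau\kappa_3+O(\delta\tau^2)$. Therefore

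$$\zeta(\tau)=-\tfrac16\mathrm i\kappa_3\tau^3+O(\delta\tau^4),\qquad0\le\tau\le1,$$

and $|\zeta(\tau)|\ge c\delta$ for a suitably small fixed $\tau$. By Poisson summation,

$$\sum_x\varphi(x)e^{\mathrm i\tau(x-\mu)/\sigma}=e^{-\tau^2/2}+O(e^{-\sigma^2}).$$

Since $\delta\ge1/\sigma$, it follows that $\epsilon_{\rm tv}\ge|\zeta(\tau)|-o(\delta)$. ∎

**Proposition 5.2:** *Fix $k\ge8$ not divisible by $3$. Let $G=H$ be a disjoint union of $k$ cliques whose sizes, divided by $n$, converge to limits in $(1/(2k),2/k)$ that are not all equal. Then, for large $n$, the graphs are $\frac18$-aperiodic and $R\asymp k^2$, with absolute implied constants. Furthermore, $\delta\to0$, but*

$$\liminf_{n\to\infty}\epsilon_{\rm tv}\ge3^{-(k-1)^2/2}.$$

**Proof:** We have $\mu\asymp n^2/k^2$ and $D\asymp n/k^2$, and $\sigma^2$ is of order $n^3$ by (3.1). With Lemma 3.1, this proves all but the last assertion.

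Let $(m_{ij})$ be the $k\times k$ contingency table of the two clusterings, so that $2W=\sum_{i,j}m_{ij}^2-n$. Modulo $3$, the table lies in a fixed translate of $E\otimes E$, where

$$E:=\Big\{z\in\mathbb F_3^k:\sum_iz_i=0\Big\}.$$

This space has the basis $(\mathbf e_i-\mathbf e_k)\otimes(\mathbf e_j-\mathbf e_k)$, $i,j<k$. For each basis element, the number of switches that change the table by plus or minus that element tends to infinity in probability. Given $\mathcal F$, the switches act independently and additively. The table modulo $3$ is therefore asymptotically uniform on the translate.

Since $3\nmid k$, the standard bilinear form is non-degenerate on $E$, and hence on $E\otimes E$. The formula for the modulus of a quadratic Gauss sum now gives

$$|\mathbb Ee^{2\pi\mathrm iW/3}|\to3^{-(k-1)^2/2},$$

whereas $\sum_x\varphi(x)e^{2\pi\mathrm ix/3}\to0$. ∎

**Remark:** In Proposition 5.2, $W$ is asymptotically normal, with Kolmogorov error $O(n^{-1/2})$, by Barbour & Chen (2005). So the equivalence of the central and local limit theorems in Theorem 4.2 does not extend to irregular graphs.
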